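# Cap masses, projective planes and the sample complexity of nonparametric topic modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many documents are needed to estimate a topic simplex when each topic proportion is distributed as under a symmetric Dirichlet law with fixed parameter $\alpha\in(0,1]$, but the joint law is unknown. These marginals are the only distributional input to the consistency proof of the Conic Scan-and-Cover algorithm. If the proportions are also pairwise exchangeable, we show that estimating up to $K$ affinely independent topics to a fixed small accuracy takes $\exp\{(1+o(1))\alpha K^{3/4}\}$ documents. The lower bound uses two equilateral simplices built from a finite projective plane. With no symmetry assumption the answer is $\exp\{\Theta(\alpha K)\}$, and with exchangeable triples it is at most polynomial. The lower bounds hold for all estimators and document lengths. The upper bounds assume that each document's word distribution is observed, and they ignore running time.

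## 1 Introduction

Guarantees for topic estimation tend to require either an exact model or a great deal of data. Moment methods recover $K$ topics from polynomially many documents, but rely on identities satisfied by the Dirichlet law of the topic proportions (Anandkumar et al., 2012). Geometric methods ask much less of that law, but often wait for documents that are almost entirely about one topic.

The Conic Scan-and-Cover (CoSAC) algorithm of Yurochkin, Guha and Nguyen (2017) is of the second kind. It is meant for settings where the number of topics, and possibly the distribution inside the simplex, is unknown. Its consistency proof uses the Dirichlet law only through the masses of *caps*, the sets of documents in which one topic has at least a given share. Caps near a vertex have mass exponentially small in $K$. The document version of CoSAC adds *mean-shifting*, which works because the documents near a topic direction average to a point on that direction.

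We determine how far cap masses and this averaging property can take any method. We keep the Dirichlet cap masses exactly and vary the symmetry imposed on the joint law. For fixed $\alpha\in(0,1]$, affinely independent topics, observed word distributions and fixed small accuracy, the results are as follows.

| Symmetry of the proportions | Documents needed for up to $K$ topics |
|---|---|
| none | $\exp\{\Theta(\alpha K)\}$ |
| all pairs have the same law | $\exp\{(1+o(1))\,\alpha K^{3/4}\}$ |
| all triples have the same law | at most $K^{O(1)}$ |

The first row shows that the exponential cost of the scan cannot be avoided using cap masses alone. The third row is the familiar method of moments, included for comparison.

The second row is our main result. Pairwise symmetry puts the mean of every cap on a topic direction, and nearly pure documents are then no longer needed. In the worst case, however, no estimator succeeds until it can expect to see a document in which one topic has share about $K^{-1/4}$. For infinitely many $K$ we identify a single cap whose reciprocal mass equals the sample complexity up to factors polynomial in $K$.

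Section 2 gives the setting and earlier work. Section 3 constructs the lower bound and Section 4 a matching estimator. Section 5 combines them, and Section 6 discusses what remains open. Proofs are in the Appendix.

## 2 Geometric topic modeling with unknown dependence

**Background and related work.** Let $\beta_1,\dots,\beta_K\in\Delta^{V-1}$ be affinely independent topics and $B$ their convex hull. Proportions $\theta_1,\dots,\theta_M\in\Delta^{K-1}$ are drawn i.i.d., and document $m$ has word distribution $p_m=\sum_k\theta_{mk}\beta_k$. As in the consistency theorem for CoSAC, the estimator observes $p_1,\dots,p_M$. Word counts can be simulated from $p_m$, so lower bounds in this model hold for every document length.

The problem is polynomially learnable under an exact Dirichlet or uniform law (Anandkumar et al., 2012; Anderson et al., 2013). Yurochkin et al. (2019) obtain an $M^{-1/2}$ rate under the Dirichlet law and a regularity condition, by clustering whitened data. Chen et al. (2023) allow arbitrary "sufficiently scattered" proportions, with $K$ fixed.

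Nguyen (2015) gives minimax lower bounds in corpus size and document length. Their exponents depend on $K$ only in an overfitted setting without topic separation. The lower bounds of Saberi et al. (2025) for uniform data are polynomial in $K$. We know of no earlier superpolynomial lower bound for an equilateral simplex with Dirichlet marginals.

The closest model is that of Ribot et al. (2025). They prove generic identifiability in component analysis with pairwise mean independent sources, and property (1) below is the simplex analogue of their assumption. Our question concerns the worst case as the dimension grows.

**The two-simplex approach.** We build two concentric equilateral simplices whose vertices point in nearly orthogonal directions. Their intersection still contains a long initial segment of the ray toward each vertex. We then place almost all documents in the intersection, in a way that has the correct marginals with respect to both simplices. Only a document beyond the end of one of the segments can tell them apart.

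**Notation.** Norms are Euclidean unless marked otherwise. Write $u=\mathbf 1/K$, $J=\mathbf 1\mathbf 1^\top$ and $\Pi=I-J/K$. For a generic proportion vector $\theta$, the symbol $\theta_k$ denotes its $k$-th coordinate. The *axis* of topic $k$ consists of the points
$$a_k(t)=u+t(e_k-u),$$
and the *cap* beyond $a_k(t)$ is
$$\Lambda_k(t)=\{\theta\in\Delta^{K-1}:K\theta_k\ge 1+(K-1)t\}.$$

Let $\mathcal P_j(K,\alpha)$ be the set of laws on $\Delta^{K-1}$ under which every coordinate is $\mathrm{Beta}(\alpha,(K-1)\alpha)$ and all ordered $j$-tuples of distinct coordinates have the same law. Each class contains $\mathrm{Dir}_K(\alpha)$, and all its members have the Dirichlet cap masses. Since the coordinates sum to one, pairwise exchangeability gives
$$\mathbb E[\theta\mid\theta_k]=a_k\!\Big(\frac{K\theta_k-1}{K-1}\Big)\quad\text{for every }k.\tag{1}$$
Thus the mean of each cap lies on its axis. For identically distributed coordinates, (1) implies $\mathbb E\theta=u$ and $\operatorname{Cov}\theta=v\Pi$ for some $v\geq 0$. With the Beta marginals above, $v=1/(K(K\alpha+1))$.

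Let $\sigma(B)=\max\{\|\sum_kh_k\beta_k\|:h\perp\mathbf 1,\ \|h\|=1\}$. For an equilateral simplex this is the edge length divided by $\sqrt2$. The loss is
$$d(\hat B,B)=\min_{\text{permutations }\varrho}\ \max_k\ \|\hat\beta_{\varrho(k)}-\beta_k\|/\sigma(B),$$
and it is infinite if the estimated number of topics is wrong.

Finally, define $q>0$ by $q^2+q+1=K$, and put
$$t_*=\frac{\sqrt q}{q+1}=\frac{q^{3/2}}{K-1},\qquad \pi_K=\mathbb P_{\mathrm{Dir}_K(\alpha)}\big(\Lambda_1(t_*)\big).$$
Then $t_*\sim K^{-1/4}$, and Lemma 1 in the Appendix gives $\log(1/\pi_K)\sim\alpha K^{3/4}$.

## 3 Two topic simplices that share their documents

### 3.1 Intersection of the simplices

Suppose $q$ is a prime power. The projective plane over $\mathbb F_q$ has $K$ points and $K$ lines. Let $A$ be its line-by-point incidence matrix, and set
$$U=J/K+A\Pi/\sqrt q.$$
Obtaining a second regular simplex from a symmetric design in this way is standard; see, for example, Kodalen (2019).

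**Proposition 1.** The matrix $U$ is orthogonal, $Uu=u$, and its entries are at most $1/\sqrt q$. For a point $k$ and a line $\ell$,
$$K\,(Ua_k(t))_\ell=K\,(U^\top a_\ell(t))_k=\begin{cases}1+q^{3/2}t,&k\in\ell,\\ 1-t/t_*,&k\notin\ell.\end{cases}\tag{2}$$

Our two simplices are $\Delta=\Delta^{K-1}$ and $\Delta'=U^\top\Delta$. A point $\theta$ has barycentric coordinates $U\theta$ in $\Delta'$. By (2), each simplex contains the axes of the other for $0\le t\le t_*$.

Documents on the axes will supply the upper tail of the Beta law. They cannot supply its bulk, because each has only one unusual coordinate. For the bulk we need many documents whose two coordinate vectors are rearrangements of each other. The classical partition of the plane into Baer subplanes (Bruck, 1960) provides them.

**Proposition 2.** Let $q=r^2$ with $r$ a prime power, and let $n=r^2-r+1$. There are partitions $S_1,\dots,S_n$ of the points and $T_1,\dots,T_n$ of the lines, into blocks of size $K/n$, such that $U\mathbf 1_{S_i}=\mathbf 1_{T_i}$ for every $i$.

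It remains to give the blocks random weights with a constant sum and a prescribed marginal law. This is a question of complete mixability (Wang and Wang, 2011). The following criterion needs no smoothness. Its proof uses the idea of Rubin and Sellke (1986) of writing a centered variable as a sum of two symmetric ones.

**Proposition 3.** Let $n$ and $L$ be integers with $3\le L<n/4$. Let $F_0$ be a law on $[0,L/2]$ with mean $1$ that dominates $4L/n$ times Lebesgue measure on $[1/2,3/2]$. Then there is a random vector $(Z_1,\dots,Z_n)$ with $\sum_iZ_i=n$ and $Z_i\sim F_0$ for every $i$.

### 3.2 The lower bound

Combining block documents with axis documents gives the main construction.

**Theorem 1.** Fix $\alpha\in(0,1]$. Let $r$ be a sufficiently large prime power and $K=r^4+r^2+1$. There are two topic models with $V=K$ and proportions in $\mathcal P_2(K,\alpha)$ such that:

1. Their simplices $B$ and $B'$ are equilateral, congruent and concentric.
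2. Every vertex of $B$ is at distance at least $\sigma(B)\sqrt{2-2/r}$ from every vertex of $B'$.
3. The two laws of $p_1$ are within total variation distance $K\pi_K$.

Consequently, any estimator with loss at most $1/2$ with probability at least $2/3$ in both models needs $M\ge1/(3K\pi_K)$.

**Remark.** The topics are explicit. Those of $B$ are the $a_k(t_*)$, each favoring a single word. Those of $B'$ are the uniform distributions on the lines of the plane. The bound holds even if the estimator is told $K$, the incenter, the edge length and both candidate models.

Both document laws are invariant under $\mathrm{PGL}(3,q)$. The stabilizer of a point, or of a line, has two orbits on the points. Its fixed vectors in $\mathbf 1^\perp$ are therefore the multiples of the corresponding topic direction. Hence in either model all $2K$ directions, true and false, are exact fixed points of population mean-shifting, for every cone of half-angle at most $\pi/2$.

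**Remark.** The ambiguity is already visible in cubic tensors. Let $y_0,y_1$ be the two values taken by the entries of $U$, and set
$$\mathcal T=\sum_ke_k^{\otimes3}+\sum_\ell(U^\top e_\ell)^{\otimes3}+y_0y_1\mathbf 1^{\otimes3}.$$
The identity $U_{\ell k}^2=(y_0+y_1)U_{\ell k}-y_0y_1$ gives $\mathcal T(z,z,\cdot)=(1+y_0+y_1)z$ for every $z=e_k$ and every $z=U^\top e_\ell$. This eigenvalue is positive. So nonzero diagonal entries do not force a unique orthogonal eigenbasis, contrary to the order-three criterion stated in Theorem 4.1 of the preprint of Ribot et al. (2025). This does not contradict generic uniqueness.

## 4 A matching estimator

After whitening, the topic simplex is known up to a rotation. We choose the rotation that comes closest to making all barycentric coordinates nonnegative. This principle comes from nonnegative component analysis (Plumbley, 2002; Bajorski et al., 2013).

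The following elementary tool shows that caps just beyond $t_*$ nearly determine the rotation. It is a real-valued analogue of Deza's (1974) sunflower theorem, for which projective planes are also extremal.

**Proposition 4.** Let $K\ge91$ and $t_*<t<1$. Let $O$ be orthogonal, with $Ou=u$ and $Oa_k(t)\in\Delta$ for every $k$. Then there is a permutation $\varrho$ such that $\|O^\top e_j-e_{\varrho(j)}\|^2\le4/(Kt^3)$ for every $j$.

**Algorithm 1 (Maximin simplex).**

1. Compute the mean $\bar p$ and covariance $\hat\Sigma_p$ of the empirical distribution of the documents. Set $\hat K=1+\operatorname{rank}\hat\Sigma_p$.
2. Call $(\gamma_1,\dots,\gamma_{\hat K})$ *matched* if its average is $\bar p$ and $v\sum_j(\gamma_j-\bar p)(\gamma_j-\bar p)^\top=\hat\Sigma_p$. For Beta marginals use $v=1/(\hat K(\hat K\alpha+1))$.
3. Return a matched tuple that maximizes the smallest barycentric coordinate of any document.

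The matched tuples form a compact set, and ties may be broken by any measurable rule.

**Theorem 2.** Let $K\ge91$ and let the topics be affinely independent. Suppose the coordinates of $\theta$ are identically distributed and satisfy (1). Let $t_*+\frac1{K-1}\le t\le1$, and suppose $\pi:=\mathbb P(\Lambda_1(t))>0$. With probability at least $1-800K^6/(\pi M)$, Algorithm 1 run with the true $v$ returns $\hat K=K$ and
$$d(\hat B,B)\le\frac{3}{\sqrt{Kt^3}}.$$

**Remark.** The theorem does not require Beta marginals. At the smallest allowed $t$ its error is $O(K^{-1/8})$.

When $q$ is a prime power, mass in $\Lambda_k(t_*)$ alone does not identify the simplex. The uniform law on the $2K$ points $a_k(t_*)$ and $U^\top a_\ell(t_*)$ is pairwise exchangeable with respect to both $\Delta$ and $\Delta'$, with the same $v$.

## 5 Sample complexity

Fix $\alpha\in(0,1]$ and $\epsilon\in(0,1/2)$, both known to the estimator. Consider all models with $2\le K'\le K$ affinely independent topics, any vocabulary, and proportions in $\mathcal P_j(K',\alpha)$. Let $M_j(K)$ be the least $M$ for which some estimator has loss at most $\epsilon$ with probability at least $2/3$ in every such model. The estimator observes $p_1,\dots,p_M$ and is not told $K'$.

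**Theorem 3.** As $K\to\infty$:

- (a) $(\log2-o(1))\,\alpha K\le\log M_1(K)\le(\log(6/\epsilon)+o(1))\,\alpha K$.
- (b) $\log M_2(K)=(1+o(1))\,\alpha K^{3/4}$.
- (c) $M_3(K)\le K^{14}$ for all large $K$.

Moreover, consider models with exactly $K=r^4+r^2+1$ topics, where $r$ is a large prime power, and proportions in $\mathcal P_2(K,\alpha)$. Then $1/(3K\pi_K)$ documents are necessary and $\lceil K^9/\pi_K\rceil$ are sufficient.

**Remark.** The basic CoSAC scan returns documents as its topics. On an equilateral simplex it therefore needs a document with $\theta_1\ge1-\epsilon$, which takes $\epsilon^{-(1+o(1))\alpha K}$ documents. Part (a) shows that the order of this exponent is optimal given cap masses alone. Part (b) gives the exact leading-order improvement that pairwise symmetry allows.

## 6 Discussion

With Dirichlet cap masses, pairwise symmetry lowers the share of a single topic that a document must reach from a constant to about $K^{-1/4}$, and no further. Polynomial sample complexity requires more information about the joint law. The hard laws constructed here are singular and are not Dirichlet, so they do not limit estimation in a correctly specified LDA model.

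Several questions remain. We do not know whether Theorem 1 holds when every pair of proportions must have exactly its Dirichlet law. We have not treated $\alpha$ tending to zero with $K$, or upper bounds for short documents. Finally, Algorithm 1 optimizes over rotations, and it is open whether its guarantee can be attained in time polynomial in $M$.

## A Proofs of main theorems

### A.1 Geometry of the two simplices

**Proof of Proposition 1.** Each row and column of $A$ sums to $q+1$, and $A^\top A=qI+J$. Hence $JA\Pi=0$ and
$$U^\top U=J/K+\Pi(qI+J)\Pi/q=I.$$
Clearly $Uu=u$. We also have $U=A/\sqrt q-(1/t_*-1)J/K$, which bounds the entries because $t_*\le1/2$. Finally, $KU_{\ell k}-1$ equals $q^{3/2}$ if $k\in\ell$ and $-1/t_*$ otherwise. This gives (2). ∎

**Proof of Proposition 2.** View $E=\mathbb F_{r^6}$ as a three-dimensional space over $\mathbb F_{r^2}$. The points of the plane form the group $E^*/\mathbb F_{r^2}^*$. Since $\mathbb F_{r^3}\cap\mathbb F_{r^2}=\mathbb F_r$, the image of $\mathbb F_{r^3}^*$ is a subgroup of order $r^2+r+1=K/n$. Let $S_1,\dots,S_n$ be its cosets. For suitable $z_i\in E^*$, the points of $S_i$ correspond bijectively to the one-dimensional $\mathbb F_r$-subspaces of $z_i\mathbb F_{r^3}$.

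A line has dimension four over $\mathbb F_r$, so it meets $z_i\mathbb F_{r^3}$ in dimension at least one. That dimension is at most two, because $\mathbb F_{r^3}$ spans $E$ over $\mathbb F_{r^2}$. A line therefore contains either $1$ or $r+1$ points of $S_i$. It has $q+1=n+r$ points in all, so the second case occurs for exactly one $i$. Put the line in that $T_i$.

Then $A\mathbf 1_{S_i}=\mathbf 1+r\mathbf 1_{T_i}$, and
$$U\mathbf 1_{S_i}=\mathbf 1_{T_i}+\Big(\frac1n+\frac1r-\frac{q+1}{rn}\Big)\mathbf 1=\mathbf 1_{T_i}.$$
Orthogonality gives $|T_i|=|S_i|$. ∎

**Proof of Proposition 4.** Put $\rho=1/t$ and $\lambda=(\rho^2-1)/K$. Since $t_*^{-2}-1=K/q$, we have $0<\lambda<1/q$. Also $q\ge9$.

The matrix $W=O+(\rho-1)J/K$ has columns $\rho\,Oa_k(t)$, so it is nonnegative. Its rows sum to $\rho$, and
$$WW^\top=W^\top W=I+\lambda J.$$
In particular, two entries in the same row, or in the same column, have product at most $\lambda$. Moreover,
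$$\rho^2\lambda-(1+\lambda)^2=(q\lambda-1)\big((q+1)\lambda+1\big)<0.\tag{3}$$

Let $w$ be the largest entry of a row. The squares in that row sum to $1+\lambda$, so (3) gives $w\ge(1+\lambda)/\rho>\sqrt\lambda$. The other entries are at most $\lambda/w$, so $1+\lambda\le w^2+(\rho-w)\lambda/w$. Equivalently, $\psi(w)\ge0$, where
$$\psi(y)=y^2+\lambda\rho/y-1-2\lambda.$$

The function $\psi$ is convex on $(0,\infty)$. By (3), $\psi(\sqrt\lambda)<0$. Since $\lambda\rho<(q+1)/q^{3/2}\le10/27<3/8$, we also have $\psi(1/2)<0$. Thus $\psi<0$ on $[\sqrt\lambda,1/2]$, and so $w>1/2$.

Now $\psi(w)\ge0$ gives $w^2\ge1+2\lambda-2\lambda\rho$. The right side is at most one, so it is also a lower bound for $w$. The corresponding entry of $O$ satisfies $O_{jk}\ge w-\lambda\ge1-2\lambda\rho$. Therefore
$$\|O^\top e_j-e_k\|^2=2-2O_{jk}\le4\lambda\rho\le4/(Kt^3).$$
Different rows select different columns, because $\lambda<1/4$. ∎

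### A.2 Prescribing the marginals

**Proof of Proposition 3.** Let $n_0=n-4L$, and write
$$F_0=(4L/n)\,\mathrm{Unif}[1/2,3/2]+(n_0/n)F_1.$$
The law $F_1$ has mean one. It is therefore a mixture of mean-one laws supported on at most two points of $[0,L/2]$; this is the standard decomposition used in Skorokhod embedding (Kallenberg, 2002, Chapter 14).

Draw one such law. Say it gives probability $p$ to $y+g$ and $1-p$ to $y$, where $y+gp=1$ and $0\le g\le L/2$. Conditionally on this draw, take independent $\xi\sim\mathrm{Unif}[0,1)$ and $\zeta\sim\mathrm{Unif}[-1/4,1/4]$. Set
$$R=\lfloor n_0p+\xi\rfloor,\qquad \xi'=n_0p+\xi-R.$$
Then $0\le R\le n_0$, $\mathbb ER=n_0p$, and $\xi'$ is uniform on $[0,1)$. Form three groups of entries.

- Take $R$ copies of $y+g$ and $n_0-R$ copies of $y$. Their sum is $n_0+g(\xi-\xi')$.
- Take $L$ copies of $1-\frac gL(\xi-\frac12)+\zeta$ and $L$ copies of $1+\frac gL(\xi'-\frac12)-\zeta$. Their sum is $2L-g(\xi-\xi')$. These entries have a common density $\varphi\le2$, supported in $[1/2,3/2]$ and symmetric about $1$.
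- Draw $Y$ with density $2-\varphi$ on $[1/2,3/2]$. Take $L$ copies of $Y$ and $L$ copies of $2-Y$. Their sum is $2L$.

The total is $n$. The average marginal of the last $4L$ entries is uniform on $[1/2,3/2]$. After averaging over the initial draw, the average marginal of the first $n_0$ entries is $F_1$. A uniformly random permutation of all the entries gives the required vector. ∎

From now on $\alpha\in(0,1]$ is fixed. Let $F$ be the law of $KX$, where $X\sim\mathrm{Beta}(\alpha,(K-1)\alpha)$, and let $f$ be its density.

**Lemma 1.** There is $c=c(\alpha)\in(0,1)$ such that the following hold for large $K$.

1. The density $f$ is nonincreasing, $f\ge c$ on $(0,3/2]$, and $f(1)\le1$.
2. For $0<y<x<K$, $f(x)\le e^{-\alpha(x-y)/2}f(y)$.
3. There is $c_K$ with $|\log c_K|=O(\log K)$ such that, for $1/K\le y<1$,
$$c_K(1-y)^{(K-1)\alpha}\le\mathbb P(X\ge y)\le Kc_K(1-y)^{(K-1)\alpha}.$$

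**Proof.** Put $\alpha'=(K-1)\alpha$. Then $f(x)\propto x^{\alpha-1}(1-x/K)^{\alpha'-1}$, and $\alpha'-1\ge\alpha K/2$ for large $K$. This gives monotonicity, hence $f(1)\le1$. It also gives part 2, because $(1-x/K)/(1-y/K)\le e^{-(x-y)/K}$.

By Stirling's formula, $f(3/2)$ converges to the value at $3/2$ of the Gamma density with shape and rate $\alpha$. This limit is positive, which completes part 1.

For part 3, integrate the Beta density using $1\le z^{\alpha-1}\le K$ on $[1/K,1]$. The constant is $c_K=1/(\alpha'\,\mathrm B(\alpha,\alpha'))\sim(\alpha')^{\alpha-1}/\Gamma(\alpha)$. ∎

The next lemma completes a measure that has the correct upper tail to one that has the correct marginals.

**Lemma 2.** Let $K$ be large and let $n$ be an integer with $\sqrt K/2\le n\le K$. Set $L=\lfloor cn/8\rfloor$ and $b=L/2$. Let $\Omega$ be a finite measure on $\Delta$ under which all the $K\theta_k$ have the same marginal measure $G$. Suppose that
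$$G=F\ \text{ on }(b,K],\qquad G\le F/2\ \text{ on }[0,b].$$
Then $w:=1-\Omega(\Delta)>0$. Moreover, there is a nonnegative random vector $(Z_1,\dots,Z_n)$ with sum $n$ whose common marginal $F_0$ satisfies $G+wF_0=F$.

**Proof.** Summing over the coordinates shows that the mass and first moment of $G$ both equal $\Omega(\Delta)$. The measure $F-G$ is nonnegative and nonzero, and its mass and first moment both equal $w$. Hence $F_0=(F-G)/w$ is a mean-one law on $[0,b]$. On $[1/2,3/2]$ its density is at least $c/2\ge4L/n$. Apply Proposition 3. ∎

In this range of $n$ we have $b\ge c\sqrt K/40$ for large $K$. By Lemma 1, both $f(b)$ and $e^{-\alpha(b-1)/4}$ then decay faster than any power of $K$.

### A.3 Proof of Theorem 1

Take $q=r^2$ and $n=r^2-r+1\ge\sqrt K/2$, and let $b$ be as in Lemma 2. Write
$$\tau(x)=\frac{x-1}{K-1},\qquad x_*=1+q^{3/2},$$
so that $\tau(x_*)=t_*$. For a finite measure $\nu$ on $(b,K]$, let $\nu_*$ be its restriction to $(b,x_*]$. Define
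$$\Omega=\sum_k\int\delta_{a_k(\tau(x))}\,d\nu(x)+\sum_\ell\int\delta_{U^\top a_\ell(\tau(x))}\,d\nu_*(x).\tag{4}$$
By (2), this measure is supported in $\Delta$.

*Step 1: the marginals of $\Omega$.* Let $D\nu$ be $q+1$ times the image of $\nu_*$ under $x\mapsto1+t_*(x-1)$. Each point lies on $q+1$ lines and off $q^2$ lines. By (2), every $K\theta_k$ therefore has marginal
$$G=\nu+D\nu+(K-1)(1-\tau)_\#\nu+q^2(1-\tau/t_*)_\#\nu_*,\tag{5}$$
where $\#$ denotes an image measure. The last two terms are supported in $[0,1]$, and $D\nu$ is supported in $(1,K]$.

*Step 2: matching the tail.* Let $F_b$ be the restriction of $F$ to $(b,K]$, and let $\bar D\nu$ be the restriction of $D\nu$ to $(b,K]$. We need $\nu+\bar D\nu=F_b$.

If $y=1+t_*(x-1)$ with $x>b$, then $x-y\ge(b-1)/2$. By Lemma 1, the density of $DF_b$ at $y$ is at most
$$\frac{q+1}{t_*}f(x)\le Ke^{-\alpha(b-1)/4}f(y)\le f(y)/2.$$
Thus $DF_b\le F/2$.

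One application of $D$ gives a measure supported in $(1,1+q]$. A second gives a measure supported in $(1,1+\sqrt q]$. Since $b\sim cq/16$, it follows that $\bar D^2=0$ for large $r$. Set
$$\nu=F_b-\bar DF_b.$$
Then $F_b/2\le\nu\le F_b$ and $\nu+\bar D\nu=F_b$. So $G=F$ on $(b,K]$.

*Step 3: completing the law.* On $(1,b]$ we have $G=D\nu\le F/2$. On $[0,1]$, the density of $G$ is at most
$$\big((K-1)^2+q^{7/2}\big)f(b)\le2K^2f(b)\le c/2.$$
Hence $G\le F/2$ on $[0,b]$, and Lemma 2 provides $w$ and $Z$.

Let $g$ be uniform on $\mathrm{PGL}(3,q)$ and independent of $Z$. Let $\mu$ be the law of $K^{-1}\sum_iZ_i\mathbf 1_{gS_i}$, which lies in $\Delta$. Then $P=w\mu+\Omega$ is a probability law under which each $K\theta_k$ has law $F$. It is invariant under $\mathrm{PGL}(3,q)$, which is transitive on ordered pairs of distinct points. Thus $P\in\mathcal P_2(K,\alpha)$.

*Step 4: the second law.* Exchange points with lines, $U$ with $U^\top$, and $S_i$ with $T_i$. Keep the same $\nu$, $w$ and $Z$. Formula (5) is unchanged, and the group is also transitive on ordered pairs of distinct lines. This gives $P'\in\mathcal P_2(K,\alpha)$.

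The group preserves incidence, so Proposition 2 gives $U^\top\mathbf 1_{gT_i}=\mathbf 1_{gS_i}$. Consequently
$$U^\top_\#P'=w\mu+\sum_k\int\delta_{a_k(\tau(x))}\,d\nu_*(x)+\sum_\ell\int\delta_{U^\top a_\ell(\tau(x))}\,d\nu(x).$$
This differs from $P$ only in the terms with $x>x_*$. Therefore
$$\mathrm{TV}(P,U^\top_\#P')\le K\nu((x_*,K])\le K\pi_K.$$

*Step 5: the topics.* Apply the contraction $z\mapsto u+t_*(z-u)$ to both simplices. Their vertices become $\beta_k=a_k(t_*)$ and $\beta'_\ell=U^\top a_\ell(t_*)$, which are probability vectors by (2). Both simplices are equilateral, with center $u$ and $\sigma=t_*$. By Proposition 1,
$$\|\beta_k-\beta'_\ell\|^2=t_*^2(2-2U_{\ell k})\ge t_*^2(2-2/r).$$
The document laws are the images of $P$ and $U^\top_\#P'$ under this contraction. This proves the three claims.

For $r>2$, the events $d(\hat B,B)\le1/2$ and $d(\hat B,B')\le1/2$ are disjoint. Success with probability $2/3$ in both models thus forces the two sample laws to be at total variation distance at least $1/3$. That distance is at most $MK\pi_K$. ∎

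### A.4 Proof of Theorem 2

Matched tuples lie in the affine hull of the data, and Algorithm 1 commutes with injective affine maps. We may therefore take $B=\Delta$. By the definition of $\sigma(B)$, a Euclidean error bound in these coordinates bounds the loss for the original simplex.

Let $\bar\theta$ and $\hat\Sigma$ be the empirical mean and covariance. On $\mathbf 1^\perp$ put $T=(\hat\Sigma/v)^{1/2}$. When $T$ is invertible, define $\Phi(z)=u+T^{-1}(z-\bar\theta)$.

**Lemma 3.** Suppose $\mathbb E\theta=u$ and $\operatorname{Cov}\theta=v\Pi$ with $v>0$. Let $0<\delta<1$. With probability at least $1-88K/(vM\delta^2)$, the following hold.

- We have $\hat K=K$.
- Both $\Phi$ and $\Phi^{-1}$ move each $z\in u+\mathbf 1^\perp$ with $\|z-u\|\le1$ by at most $\delta$.
- The matched tuples are exactly $(\Phi^{-1}(O^\top e_j))_j$, for $O$ orthogonal with $Ou=u$. The barycentric coordinates of $z$ in such a tuple are $O\Phi(z)$.

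**Proof.** Let $\hat S=M^{-1}\sum_m(\theta_m-u)(\theta_m-u)^\top$. Since $\|\theta-u\|\le1$, we have $v\le1$ and
$$\mathbb E\|\bar\theta-u\|^2\le Kv/M,\qquad\mathbb E\|\hat S-v\Pi\|_F^2\le Kv/M.$$
By Markov's inequality, the bounds
$$\|\bar\theta-u\|\le\delta/4,\qquad\|\bar\theta-u\|^2\le v\delta/8,\qquad\|\hat S-v\Pi\|_F\le v\delta/8$$
fail with total probability at most $(16+8+64)K/(vM\delta^2)$.

When they hold, $\|T^2-I\|_{\rm op}\le\delta/4$. So $T$ is invertible, and both $T$ and $T^{-1}$ are within $\delta/4$ of $I$. The displacement bounds follow from
$$\Phi(z)-z=(T^{-1}-I)(z-u)-T^{-1}(\bar\theta-u),$$
$$\Phi^{-1}(z)-z=(T-I)(z-u)+(\bar\theta-u).$$

A tuple is matched exactly when the vectors $h_j=\Phi(\gamma_j)-u$ satisfy $\sum_jh_j=0$ and $\sum_jh_jh_j^\top=\Pi$. This says that the matrix $O$ with rows $(u+h_j)^\top$ is orthogonal and fixes $u$. Its rows form a simplex in which $\Phi(z)$ has coordinates $O\Phi(z)$. ∎

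Take $\delta=1/(3K^2)$. The mass in the cap gives
$$v\ge\operatorname{Var}(\theta_1)\ge\pi q^3/K^2\ge\pi/K.$$
Thus the conclusions of Lemma 3 fail with probability at most $792K^6/(\pi M)$.

By (1), the conditional mean of $\Lambda_k(t)$ is $a_k(t_k)$ for some $t_k\ge t$. By Chebyshev's inequality, this cap contains fewer than $M\pi/2$ documents with probability at most $4/(M\pi)$. Also,
$$\mathbb E\Big\|\sum_m\mathbf 1\{\theta_m\in\Lambda_k(t)\}\big(\theta_m-a_k(t_k)\big)\Big\|^2\le M\pi.$$
So for every $k$ the empirical mean of the cap is within $\delta$ of $a_k(t_k)$, except with probability at most $K(4+4\delta^{-2})/(M\pi)\le40K^5/(\pi M)$. The two failure probabilities sum to at most $800K^6/(\pi M)$. Assume neither failure occurs.

The candidate $O=I$ gives every document coordinates at least $-\delta$. The maximizer $O$ therefore does too. It follows that $O\theta_m\ge-2\delta$ coordinatewise for every $m$. Averaging over a cap gives $Oa_k(t_k)\ge-3\delta$, and hence
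$$O_{jk}-\frac1K\ge-\frac{1+3K\delta}{Kt_k}\ge-\frac1{Kt'},\qquad\text{where } t'=\frac{t}{1+1/K}.$$
Thus $Oa_k(t')\in\Delta$ for every $k$.

Since $t\ge t_*(1+q^{-3/2})$ and $q^{3/2}<K$, we have $t_*<t'<1$. Proposition 4 and Lemma 3 bound the loss by
$$\frac{2(1+1/K)^{3/2}}{\sqrt{Kt^3}}+\delta\le\frac3{\sqrt{Kt^3}}.\qquad∎$$

### A.5 Proof of Theorem 3

**Part (a), upper bound.** First suppose there are exactly $K$ topics. Compute $\hat K$ as before. Return $\hat K$ affinely independent documents that minimize the largest $\ell_1$ norm of the barycentric coordinates of any document.

Let $\gamma=\epsilon/6$, and suppose $M\ge\log(3K)/\mathbb P(X\ge1-\gamma)$. With probability at least $2/3$, each topic then has share at least $1-\gamma$ in some document. Let $Q$ have the proportions of these $K$ documents as its columns. In the $\ell_1$ operator norm, $\|Q-I\|_1\le2\gamma$. Hence $\hat K=K$ and $\|Q^{-1}\|_1\le(1-2\gamma)^{-1}$.

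Let $\hat Q$ be the corresponding matrix of the selected documents. By minimality, $\|\hat Q^{-1}\theta_m\|_1\le(1-2\gamma)^{-1}$ for every $m$. Therefore
$$\|\hat Q^{-1}\|_1\le\|\hat Q^{-1}Q\|_1\|Q^{-1}\|_1\le(1-2\gamma)^{-2}.$$
Since $(\hat Q\hat Q^{-1})_{kk}=1$, row $k$ of $\hat Q$ has an entry at least $(1-2\gamma)^2\ge1-4\gamma>1/2$. These entries lie in distinct columns, and each such column is within $4\sqrt2\gamma\le\epsilon$ of $e_k$.

By Lemma 1, the logarithm of the required $M$ is $(1+o(1))\alpha K\log(6/\epsilon)$. The same holds after maximizing over $K'\le K$.

**Part (a), lower bound.** Since $M_1$ is nondecreasing, we may take $K=2n$. Split the coordinates into $n$ pairs, and take $b$ from Lemma 2. Let $z_i(x)$ have coordinates $x/K$ on pair $i$ and $(K-2x)/(K(K-2))$ elsewhere. Put
$$\Omega=\sum_{i=1}^n\int_{(b,K/2]}\delta_{z_i(x)}\,dF(x)+\sum_{k=1}^K\int_{(K/2,K]}\delta_{a_k(\tau(x))}\,dF(x).$$
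Its marginal $G$ equals $F$ above $b$ and vanishes on $(1,b]$. On $[0,1]$ it has density at most $2K^2f(b)\le c/2$.

Apply Lemma 2, and add with weight $w$ the law of the vector equal to $Z_i/K$ on pair $i$. The result is a law $P\in\mathcal P_1(K,\alpha)$. Under $P$, the vector $\theta$ is constant on every pair except with probability $K\,\mathbb P(X>1/2)$.

Let $O$ fix all vectors that are constant on pairs. On the orthonormal vectors $(e_{2i-1}-e_{2i})/\sqrt2$, let it act by the discrete cosine transform, an orthogonal matrix with entries at most $\sqrt{2/n}$ in absolute value. The entries of $O$ are at most $1/2+1/\sqrt K$. For large $K$, each vertex of $\Delta$ is therefore at distance at least $(1-2/\sqrt K)^{1/2}>2\epsilon$ from each vertex of $O^\top\Delta$.

Contract both simplices about $u$ by the factor $1/K$, so that all vertices are probability vectors. Use proportions $P$ in both models. By Lemma 1, the document laws are within total variation distance
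$$K\,\mathbb P(X>1/2)=2^{-(1+o(1))\alpha K}.$$
The testing argument in Step 5 of Section A.3 gives the bound.

**Part (b) and the final assertion.** Theorem 1 gives the lower bound $1/(3K\pi_K)$ for $K=r^4+r^2+1$. For general $K$, use the largest prime $r$ with $K'=r^4+r^2+1\le K$. By the prime number theorem $K'/K\to1$, so $\log M_2(K)\ge(1-o(1))\alpha K^{3/4}$.

For the upper bound with exactly $K$ topics, take $t=t_*+1/(K-1)$ and $y=x_*/K$. For large $K$, Lemma 1 gives
$$\frac{\mathbb P(\Lambda_1(t))}{\pi_K}\ge\frac1K\Big(1-\frac1{K(1-y)}\Big)^{(K-1)\alpha}\ge\frac1{3K}.$$
By Theorem 2, any $M\ge K^9/\pi_K$ gives loss $O(K^{-1/8})$ with probability $1-O(1/K)$. This meets the requirement once the number of topics exceeds a constant $K_0(\alpha,\epsilon)$.

When $\hat K\le K_0$, use the estimator of part (a), which needs only a bounded number of documents for at most $K_0$ topics. On the success event of either estimator $\hat K$ is correct, so this switch is valid. Maximizing over $K'\le K$ proves (b).

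**Part (c).** This is a version of the third-moment argument of Anandkumar et al. (2012) and Anderson et al. (2013). As in part (b), it suffices to treat exactly $K$ topics with $K$ large.

The map $h\mapsto\mathbb E\langle h,\theta-u\rangle^3$ is a cubic form invariant under coordinate permutations. On $\mathbf 1^\perp$ it therefore equals $\kappa\sum_kh_k^3$ for some $\kappa$. Taking $h=e_1-u$ and using the third central moment of the Beta law gives
$$\kappa=\frac{2}{K(K\alpha+1)(K\alpha+2)}\ge K^{-3}.$$
For orthogonal $O$ with $Ou=u$, set $\Psi(O)=\sum_j\mathbb E((O\theta)_j-1/K)^3$. Since $\sum_kO_{jk}^3\le\max_kO_{jk}$,
$$\Psi(I)-\Psi(O)=\kappa\sum_j\Big(1-\sum_kO_{jk}^3\Big)\ge\frac\kappa2\sum_j\min_k\|O^\top e_j-e_k\|^2.\tag{6}$$

Return a matched tuple that maximizes the empirical version of $\Psi$, computed from the documents' barycentric coordinates. Take $\delta=K^{-5}$ and $M\ge K^{14}$. Since $v\ge1/(2K^2)$, the conclusions of Lemma 3 hold with probability $1-O(1/K)$. By Chebyshev's inequality, the empirical third moment tensor of $\theta-u$ is within $\delta$ of its mean in Frobenius norm with probability at least $1-K^{-4}$.

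On these events, the empirical criterion differs from $\Psi$ by at most $K(\delta+3(1+\delta)^2\delta)\le5K\delta$, uniformly in $O$. The maximizer thus satisfies $\Psi(I)-\Psi(O)\le10K\delta$. By (6), each of its rows is within $\sqrt{20/K}$ of a coordinate vector. These coordinate vectors are distinct for large $K$, because the rows are orthonormal. The loss is at most $\sqrt{20/K}+\delta\le\epsilon$. ∎
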